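\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\renewcommand{\thesection}{\arabic{section}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Nc}{\mathcal{N}}

\begin{document}

\title{Minimax Domain Adaptation under Sparse Order-Preserving Interventions with Unknown Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
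Causal methods for domain adaptation usually need to know, or to learn from several training environments, which mechanisms stay intact at test time. We ask what is possible when only their number is known. The training structural causal model (SCM) is given. At test time at most $s$ unknown mechanisms, possibly including that of the response, are replaced by arbitrary ones that respect a known causal order, and no labels are observed. We assume that each of the $q$ children of the response depends on it through an injective channel. For a total order, $2s\le q$, and unlimited unlabeled data, we determine the minimax risk of binary classification and of absolute loss exactly, in every such SCM. It equals $\max_{0\le j\le s}B_{q-2j}(s-j)$, where $B_t(r)$ is the worst Bayes risk under $r$ interventions when the predictors up to the $t$-th child are used. For square loss the formula holds up to a sharp factor of two. For linear Gaussian SCMs we find the exact square-loss risk under every partial order; it is finite if and only if $2s\le q$. For total orders we give an algorithm, based on majority votes among the mechanisms, with finite-sample guarantees for binary classification and for linear Gaussian regression.
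\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{H}{ow} well can a response $Y$ be predicted from $X=(X_1,\ldots,X_d)^\top$ in a new environment where no labels are available? Structural causal models (SCMs) make this question precise by describing the new environment as an intervention on some of the mechanisms that generate the data. If the mechanism of $Y$ is spared, one can look for predictors given which the distribution of $Y$ is invariant~\cite{peters,rojas,magliacane,pfister}. Du and Xiang~\cite{duxiang} showed that prediction is possible even when $Y$ is intervened. Their \emph{invariant matching property} (IMP) reads the change in $Y$ off a child of $Y$ whose own mechanism is unchanged.

These methods must know which mechanisms to trust. The knowledge is assumed, or it is inferred from several training environments on the premise that what was invariant there remains so. The premise fails when the test environment changes something that has never changed before. The \emph{sparse mechanism shift} hypothesis~\cite{scholkopf} is weaker: few mechanisms change, but we are not told which. This leads to the question of this paper. \emph{How many arbitrary interventions with unknown targets can be tolerated without test labels, and at what risk?}

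We answer it for a known training SCM and interventions that respect a known causal order, assuming that each child of $Y$ depends on $Y$ through an injective channel. Suppose that the order is total and that $Y$ has $q$ children. Let $B_t(r)$ be the largest Bayes risk that $r$ interventions can cause when only the predictors up to the $t$-th child are used. This is a supervised quantity. For binary classification and for absolute loss, the minimax risk under $s\le q/2$ interventions, given the test distribution of $X$ alone, is
\begin{equation*}
\Rc(s)=\max_{0\le j\le s}B_{q-2j}(s-j).
\end{equation*}
No linearity is needed. The term $j=0$ is the risk that would be attained if the targets, or the test labels, were revealed. The other terms give the exact price of having neither: \emph{one intervention can be exchanged for the last two children}. If $s>q/2$, a binary response cannot be predicted better than by a coin toss in the worst case.

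The optimal rule lets the mechanisms vote. Each one reconstructs the distribution of $Y$ and the earlier predictors, as in the IMP, and a majority decides. Using more predictors leaves fewer voters. However, every intervention that has been uncovered is one fewer that can hide among the remaining voters. The formula expresses this balance.

\subsection{Further Related Work}

Minimax results for predictors that do not use test data appear in~\cite{rojas,christiansen,subbaswamy}, where the variables open to intervention are specified. Chen and B\"uhlmann~\cite{chenbuhlmann} analyze methods that use unlabeled test data in linear SCMs, and leave the general mixed causal and anticausal setting open. The IMP has been extended to nonlinear classification~\cite{goddard24,goddard26}, with invariances that are selected on the training environments and must persist at test time. Kostin et al.~\cite{kostin} study finite-sample adaptation given a collection of candidate invariant sets. Sparse mechanism shift has also been used for causal discovery~\cite{perry}. The sparse joint shift model~\cite{sjs} lets the label shift together with a few unknown features and gives sufficient conditions for identification. It requires the other features to be invariant given these variables, which can fail after one intervention on a variable with many parents. We are not aware of an earlier exact minimax risk for domain adaptation with unknown targets.

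Several ideas come from other fields. Recovering a hidden label through an injective channel underlies label shift~\cite{lipton} and shadow variables~\cite{miao}. Thresholds at one half are familiar for invalid instruments~\cite{kang} and secure state estimation~\cite{fawzi}. For noisy linear systems whose attacker cannot see the current noise of the intact sensors, Mishra et al.~\cite{mishra} match the worst-case error of an estimator that knows the attacked sensors. This parallels the case of mutually unordered children in Corollary~\ref{cor:closed}. Our lower bound adapts the two-phase ``babble-and-push'' attack on codes for causal adversarial channels~\cite{dey,cjl}.

\subsection{Contribution and Structure}

Section~\ref{sec:formulation} states the model and the injectivity assumption, under which we prove the following. (I) For total orders and general SCMs, we find the minimax risk exactly for binary classification and absolute loss, and within a factor of two for square loss (Section~\ref{sec:majority}). (II) For linear Gaussian SCMs and any partial order, we find the exact square-loss risk (Section~\ref{sec:linear}). (III) When the interventions keep the graph, we give a graphical condition under which the whole test distribution is identified (Section~\ref{sec:repair}). These three results assume that the test distribution of $X$ is known. (IV) For total orders, we give a finite-sample algorithm for binary classification and linear Gaussian regression, which runs in polynomial time in the latter case (Sections~\ref{sec:alg} and~\ref{sec:finite}). Proofs are in the appendices.

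\section{Background and Problem Formulation}
\label{sec:formulation}

Write $Z_j$ for the variables $X_1,\ldots,X_d,Y$. The predictors take values in standard Borel spaces, and $Y$ takes values in a Borel set $\Yc\subseteq\mathbb{R}$. The training SCM consists of a directed acyclic graph and a \emph{mechanism} $p_j(\cdot\,|\,z_{PA(j)})$ for each node, that is, a Markov kernel given the parents. We treat this model as known. Let
\begin{equation*}
D=\{Y\}\cup CH(Y),\qquad |D|=q+1,
\end{equation*}
where $CH(Y)$ is the set of children of $Y$. These are the nodes whose mechanisms involve $Y$. A \emph{causal order} is a strict partial order $\prec$ on the nodes in which each parent precedes its child. We fix one, and it is also known.

\begin{definition}
\label{def:class}
A distribution $Q$ of $(X,Y)$ is \emph{admissible} if it factorizes into kernels $q_j(\cdot\,|\,z_i,\ i\prec j)$. Node $j$ is \emph{intact} under $Q$ if $p_j$ is a version of the conditional distribution of $Z_j$ given $(Z_i)_{i\prec j}$, and \emph{intervened} otherwise. The class $\Qc_s$ consists of the admissible distributions with at most $s$ intervened nodes.
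\end{definition}

The new kernels are arbitrary, and $Y$ may be one of the intervened nodes. Three cases are of particular interest.
\begin{enumerate}
\item \emph{Total order:} An intervened variable may depend on everything before it, for instance in time. Every joint distribution is admissible, so hidden confounding among the intervened variables is included.
\item \emph{Ancestor order:} Here $i\prec j$ means that $i$ is an ancestor of $j$ in the training graph. Interventions create no new ancestral relations.
\item \emph{Unchanged graph:} Each new kernel depends only on the training parents, as in~\cite{duxiang}. Such distributions are admissible for every causal order.
\end{enumerate}

The following assumption is in force throughout.

\begin{assumption}
\label{ass:inj}
For each child $c$ of $Y$ and each value $x$ of its other parents, the map $\pi\mapsto\int p_c(\cdot\,|\,x,y)\,\pi(dy)$ is injective on probability measures on $\Yc$.
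\end{assumption}

For binary $Y$ this only says that $p_c(\cdot\,|\,x,0)\ne p_c(\cdot\,|\,x,1)$. It also holds when $X_c=f(x,Y)+\varepsilon$ with $f(x,\cdot)$ injective and $\varepsilon$ Gaussian.

An \emph{adaptation rule} assigns a measurable predictor $g_{Q^X}$ to each distribution $Q^X$ of $X$. For a measurable loss $\ell\ge0$, the minimax risk is
\begin{equation}
\Rc(s)=\inf_{\text{rules}}\ \sup_{Q\in\Qc_s}\E_Q\bigl[\ell(Y,g_{Q^X}(X))\bigr].
\label{eq:minimax}
\end{equation}
This models unlimited unlabeled test data; finite samples are treated in Section~\ref{sec:finite}. We mainly use absolute loss $|y-a|$ and square loss $(y-a)^2$. If $\Yc=\{0,1\}$ and $a\in[0,1]$ is the probability of predicting $1$, absolute loss is the misclassification probability.

\section{Majority Matching and Theoretical Guarantees}
\label{sec:majority}

\subsection{Motivating Example}

\begin{example}
\label{ex:toy}
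Let $Y=\varepsilon_Y$ and $X_i=Y+\varepsilon_i$ for $i=1,\ldots,4$, with independent $\Nc(0,1)$ noise variables. Take $Y\prec X_1\prec\cdots\prec X_4$, square loss, and $s=1$. Each of the five quantities $0,X_1,\ldots,X_4$ differs from $Y$ by the noise of one mechanism. If we were told the target, we could average the other four and obtain risk $1/4$.

Now let $\mu=\E[Y|X_1,X_2]=(X_1+X_2)/3$ and $Y'=2\mu-Y$, and replace the last assignment by
\begin{equation*}
X_4=Y'+\varepsilon_4 .
\end{equation*}
Given $(X_1,X_2)$, the pair $(Y,Y')$ is exchangeable. The same predictors therefore arise from a second model, in which the response is $Y'$, the node $X_4$ is intact, and $X_3=2\mu-Y'+\varepsilon_3$ is intervened. No predictor has risk below $\E(Y-Y')^2/4=1/3$ in both models. A single intervention has made two children useless. It could not have done this to $X_1$ and $X_2$, because $X_3$ and $X_4$ would then reveal which model is correct.
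\end{example}

\subsection{Majority Matching}

One intact mechanism in $D$ supplies the missing labels, in distribution, for everything that does not come after it. The next lemma is the distributional form of the matching argument in~\cite{duxiang,goddard24,miao}. It holds for every causal order.

\begin{lemma}
\label{lem:match}
Let $Q$ and $Q'$ be admissible, with the same distribution of $X$. If $c\in D$ is intact under both, then they give the same joint distribution to $(Z_j: c\not\prec j)$. These variables include $Y$ and $Z_c$.
\end{lemma}

For the rest of this section the order is total. List $D$ as $c_0=Y\prec c_1\prec\cdots\prec c_q$, and let $X_{[t]}$ be the vector of all predictors $X_j$ with $j\preceq c_t$. Thus $X_{[0]}$ contains the predictors before $Y$. The distribution of $(Y,X_{[t]})$ determines
\begin{equation*}
k_t=\text{the number of intervened nodes }j\preceq c_t .
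\end{equation*}

\begin{definition}
\label{def:mm}
Given $Q^X$ and $s$, \emph{majority matching} performs the following steps for $t=0,1,\ldots,q$.
\begin{enumerate}
\item Each of $c_t,\ldots,c_q$ votes for the distribution of $(Y,X_{[t]})$ that is implied by $Q^X$ if this voter is intact. The vote is unique by Lemma~\ref{lem:match}. A voter abstains if no distribution with marginal $Q^X$ leaves it intact.
\item Select the distribution that has more than $(q-t+1)/2$ votes, and compute $k_t$ from it.
\item Stop and return this distribution if
\begin{equation}
k_t+\frac{q-t}{2}\le s .
\label{eq:stop}
\end{equation}
\end{enumerate}
\end{definition}

\begin{proposition}
\label{prop:mm}
Let the order be total and $2s\le q$. For every $Q\in\Qc_s$, majority matching is well defined, stops at some $t\le q$, and returns the true distribution of $(Y,X_{[t]})$.
\end{proposition}

The procedure does not depend on the loss. It yields the full conditional distribution of $Y$ given $X_{[t]}$, including the information in the intervened predictors among $X_{[t]}$. It moves on only when it has found so many interventions that the later voters must have an intact majority.

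\subsection{The Minimax Risk}

Define the Bayes risk based on $X_{[t]}$, and its worst case under $r$ interventions, by
\begin{equation}
b_t(Q)=\inf_g\E_Q\bigl[\ell(Y,g(X_{[t]}))\bigr],\qquad B_t(r)=\sup_{Q\in\Qc_r}b_t(Q).
\label{eq:bayes}
\end{equation}
For $2s\le q$, put
\begin{equation}
\bar\Rc(s)=\max_{0\le j\le s}B_{q-2j}(s-j).
\label{eq:formula}
\end{equation}

\begin{theorem}
\label{thm:main}
Let the causal order be total and let Assumption~\ref{ass:inj} hold.
\begin{enumerate}
\item If $2s\le q$, then $\Rc(s)\le\bar\Rc(s)$ for every loss.
\item If $2s\le q$, then for absolute loss, and in particular for binary classification,
\begin{equation*}
\Rc(s)=\bar\Rc(s).
\end{equation*}
The conditional median obtained from majority matching attains this risk. For square loss, $\bar\Rc(s)/2\le\Rc(s)\le\bar\Rc(s)$.
\item If $2s>q$, then $\Rc(s)=1/2$ for binary classification. If $2s>q$ and $\Yc=\mathbb{R}$, then $\Rc(s)=\infty$ for absolute and square loss.
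\end{enumerate}
\end{theorem}

The next result shows what the terms with $j>0$ pay for.

\begin{proposition}
\label{prop:known}
Let the order be total and $s\le q$. If the rule is also given a set of at most $s$ nodes that contains the intervened ones, the minimax risk is $B_q(s)$. The same holds if the rule is given the joint test distribution $Q$.
\end{proposition}

\begin{remark}
Both ends of the range for square loss occur. The upper end is attained by linear Gaussian models, as the next section shows. For the lower end, let $Y\sim\mathrm{Bernoulli}(\pi)$ have two binary children that copy it, and take $s=1$. Then $\bar\Rc(1)=\pi(1-\pi)$. If $X_1=X_2$ almost surely at test time, both equal $Y$. Otherwise $Y$ and one child are intact, and that child is $\mathrm{Bernoulli}(\pi)$. Averaging the children that have this distribution gives risk at most $\pi/2$. Hence $\Rc(1)/\bar\Rc(1)\to1/2$ as $\pi\to0$.
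\end{remark}

\section{Characterization under Partial Orders}
\label{sec:partial}

\subsection{Linear Gaussian Models}
\label{sec:linear}

Let the training model be the acyclic linear SCM of~\cite{duxiang},
\begin{equation}
X=\gamma Y+BX+\varepsilon_X,\qquad Y=\beta^\top X+\varepsilon_Y,
\label{eq:linear}
\end{equation}
with independent centered Gaussian noise variables of positive variance. The test mechanisms may still be nonlinear and non-Gaussian. Each node of $D$ provides a \emph{reading} $T_c$ of the response, with precision $J_c$:
\begin{align*}
T_Y&=\beta^\top X, & J_Y&=1/\Var(\varepsilon_Y),\\
T_c&=(X_c-B_{c\cdot}X)/\gamma_c, & J_c&=\gamma_c^2/\Var(\varepsilon_{X,c}),\qquad c\in CH(Y).
\end{align*}
For $C\subseteq D$, let $J(C)=\sum_{c\in C}J_c$ and
\begin{equation*}
U(C)=\{u\in D: c\prec u\text{ for all }c\in C\}.
\end{equation*}
In particular, $U(\varnothing)=D$. For nonempty $C$, write $\bar T_C=\sum_{c\in C}J_cT_c/J(C)$.

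\begin{theorem}
\label{thm:linear}
For model~\eqref{eq:linear}, square loss, any causal order, and any integer $s\ge0$,
\begin{equation}
\frac{1}{\Rc(s)}=\min\Bigl\{J(C):\ C\subseteq D,\ \ |D\setminus C|-\tfrac12|U(C)|\le s\Bigr\}.
\label{eq:graph}
\end{equation}
In particular, $\Rc(s)<\infty$ if and only if $2s\le q$. The value is the same if the test mechanisms are required to be linear Gaussian, with intercepts allowed.
\end{theorem}

Thus removing a reading costs one intervention, except that a reading which comes after all the surviving ones costs one half.

\begin{corollary}
\label{cor:closed}
In the setting of Theorem~\ref{thm:linear}, the following hold.
\begin{enumerate}
\item If the order is total and $2s\le q$, then $1/\Rc(s)$ is the minimum over $0\le j\le s$ of the sum of $J_{c_0},\ldots,J_{c_{q-2j}}$ without its $s-j$ largest terms. If all $J_c=1$, then $\Rc(s)=1/(q+1-2s)$.
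\item If no child of $Y$ precedes another and $2s<q$, then $1/\Rc(s)$ is the sum of all $J_c$ without the $s$ largest. If all $J_c=1$, then $\Rc(s)=1/(q+1-s)$.
\end{enumerate}
\end{corollary}

The worst case can mix the two kinds of intervention. For a total order, $s=2$, and precisions $(1,10,1,1,1,1,1)$, the sums for $j=0,1,2$ are $5,4,12$, so $\Rc(2)=1/4$.

Unlabeled test data are essential for these values.

\begin{proposition}
\label{prop:fixed}
In model~\eqref{eq:linear}, let all $J_c=1$ and $2\le s\le q$. For any causal order, every predictor $g$ that is chosen without test data satisfies
\begin{equation*}
\sup_{Q\in\Qc_s}\E_Q(Y-g(X))^2\ge\frac{(s-1)^2}{100\,q^2}.
\end{equation*}
\end{proposition}

For $s=q/4$ and large $q$, fixed predictors have risk bounded away from zero, while $\Rc(s)\le2/q$.

\begin{remark}
The threshold $2s\le q$ does not depend on having a causal order. Suppose only that, for some $H\subseteq D$ with $|D\setminus H|\le s$, the errors $T_c-Y$, $c\in H$, are orthogonal with second moments $1/J_c$. Choose any $H'\subseteq D$ with $|D\setminus H'|\le s$ such that $\E(T_c-T_{c'})^2=1/J_c+1/J_{c'}$ for all distinct $c,c'\in H'$. The set $H$ qualifies, and $C=H\cap H'$ is nonempty. These pairwise moments give $\E(\bar T_{H'}-\bar T_C)^2=1/J(C)-1/J(H')$. By the triangle inequality, $\bar T_{H'}$ has risk at most $4/J(C)$.
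\end{remark}

\subsection{Interventions That Keep the Graph}
\label{sec:repair}

We return to general SCMs. If the graph is unchanged and no child of $Y$ has too many ancestors in $D$, all interventions can be located and the new mechanisms recovered.

\begin{theorem}
\label{thm:repair}
Let Assumption~\ref{ass:inj} hold, and suppose that each node of $D$ has at most $h$ strict ancestors in $D$. Consider the distributions obtained by replacing at most $s$ mechanisms with arbitrary kernels of the same parents. If $2s+h\le q$, then within this class $Q^X$ determines $Q$. In particular, it determines the intervened nodes and the Bayes predictor based on all of $X$.
\end{theorem}

No genericity of the new mechanisms is required. The condition is the best possible one in terms of $q$, $s$, and $1\le h\le q$. To see this, let $Y$ and $h-1$ of its children form a complete graph in~\eqref{eq:linear}, and let these $h$ nodes be the parents of every other child, with no further nodes. If $2s+h>q$, the construction in Appendix~\ref{app:linear}, with $C$ equal to these $h$ nodes, keeps the graph. It gives two different joint distributions with the same distribution of $X$.

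\section{Algorithms}
\label{sec:alg}

Let the order be total and $2s\le q$, and suppose that we observe $m$ unlabeled test samples. To avoid estimating distributions, we let the mechanisms vote on risks. Let $\Gc_0\subseteq\cdots\subseteq\Gc_q$ be classes of predictors, where members of $\Gc_t$ depend only on $X_{[t]}$. For $g\in\Gc_u$, voter $c_u$ computes a number $L_u(g)$ that estimates the risk of $g$ if $c_u$ is intact. Algorithm~\ref{alg:mm} takes a target risk $\rho$ and a tolerance $\eta$.

\begin{algorithm}[H]
\caption{Majority Matching from Samples}
\label{alg:mm}
\begin{algorithmic}
\For{$t=0,1,\ldots,q$}
  \For{$u=t,\ldots,q$}
    \State Find $g\in\Gc_t$ with $L_u(g)\le\rho+\eta$; if there is none, go to the next $u$
    \If{$L_v(g)\le\rho+3\eta$ for more than half of $v\in\{t,\ldots,q\}$}
      \State \Return $g$
    \EndIf
  \EndFor
\EndFor
\State \Return any member of $\Gc_0$
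\end{algorithmic}
\end{algorithm}

The algorithm must stop at the first success, since a later majority may consist of intervened nodes.

\subsection{Binary Classification}

Suppose that $p_c(\cdot\,|\,x,0)$ and $p_c(\cdot\,|\,x,1)$ are at total variation distance at least $\tau\in(0,1]$, for every child $c$ and every $x$. Fix a child $c=c_u$. Let $S_x$ be the set where the second distribution has the larger density with respect to their sum, and put $a_y(x)=p_c(S_x|x,y)$. With $x$ equal to the observed value of the other parents, define
\begin{equation*}
\psi=\frac{\mathbf{1}\{X_c\in S_x\}-a_0(x)}{a_1(x)-a_0(x)} .
\end{equation*}
Let $X^{(y)}$ be $X$ with coordinate $c$ redrawn independently from $p_c(\cdot\,|\,x,y)$. For $u=0$, put $\psi=p_Y(1|X_{PA(Y)})$ and $X^{(y)}=X$. The vote $L_u(g)$ is the sample average of
\begin{equation}
\psi\,\mathbf{1}\{g(X^{(1)})=0\}+(1-\psi)\,\mathbf{1}\{g(X^{(0)})=1\}.
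\label{eq:voteclass}
\end{equation}
This is a variant of the unbiased loss for noisy labels~\cite{natarajan}. The redraw allows $g$ to use the voter itself.

\subsection{Linear Gaussian Regression}

For model~\eqref{eq:linear}, let $\Gc_t$ consist of the predictors $g_w=\sum_{v\le t}w_vT_{c_v}$ with $\sum_vw_v=1$, and set $w_v=0$ for $v>t$. Write $\|\cdot\|^2$ for the average of squares over the $m$ samples. The vote is a Stein-type risk estimate~\cite{stein},
\begin{equation}
L_u(g_w)=\|g_w-T_{c_u}\|^2+\frac{2w_u-1}{J_{c_u}} .
\label{eq:votelin}
\end{equation}
It is a convex quadratic function of $w$. Algorithm~\ref{alg:mm} therefore solves at most $(q+1)^2$ linear systems of size $O(q)$. Its number of arithmetic operations is polynomial in $m$ and $d$ for every $s$, and it does not search over subsets.

\section{Finite-Sample Generalization Error}
\label{sec:finite}

In this section the order is total, $2s\le q$, $\delta\in(0,1)$, and $K$ is a sufficiently large absolute constant. For classification, let $\bar\Rc_{\Gc}(s)$ be~\eqref{eq:formula} with the infimum in~\eqref{eq:bayes} restricted to $\Gc_t$. It is determined by the training model and the classes.

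\begin{theorem}
\label{thm:class}
Let $Y$ be binary, with children separated by $\tau$ as in Section~\ref{sec:alg}. Let the nested classes $\Gc_t$ be nonempty and countable, with VC dimension at most $V\ge1$. Run Algorithm~\ref{alg:mm} with votes~\eqref{eq:voteclass} and
\begin{equation*}
\eta=\frac{K}{\tau}\sqrt{\frac{V+\log((q+1)/\delta)}{m}},\qquad \rho=\bar\Rc_{\Gc}(s)+\eta .
\end{equation*}
For i.i.d.\ samples from any $Q\in\Qc_s$, with probability at least $1-\delta$ the output $\hat g$ satisfies
\begin{equation*}
Q\bigl(\hat g(X)\ne Y\bigr)\le\bar\Rc_{\Gc}(s)+5\eta .
\end{equation*}
\end{theorem}

If the predictors take finitely many values and $\Gc_t$ contains all classifiers based on $X_{[t]}$, the leading term is the minimax risk $\Rc(s)$.

In the linear model each test sample may come from a different environment. This covers continuously varying environments with no smoothness or moment conditions on the interventions.

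\begin{theorem}
\label{thm:reg}
Consider model~\eqref{eq:linear}. Let the samples $(x_i,y_i)\sim Q_i$ be independent, and suppose that one set of at most $s$ nodes contains the intervened nodes of every $Q_i$. Let $\sigma^2=\max_{c\in D}1/J_c$, and suppose that
\begin{equation*}
\zeta:=K\sqrt{\frac{q+1+\log(1/\delta)}{m}}\le\frac1{33}.
\end{equation*}
Run Algorithm~\ref{alg:mm} with votes~\eqref{eq:votelin}, $\rho=(1+\zeta)\Rc(s)$, and $\eta=11\zeta\sigma^2$, where $\Rc(s)$ is given by part 1 of Corollary~\ref{cor:closed}. With probability at least $1-\delta$,
\begin{equation*}
\frac1m\sum_{i=1}^m\bigl(\hat g(x_i)-y_i\bigr)^2\le\Rc(s)+45\,\zeta\sigma^2 .
\end{equation*}
\end{theorem}

The lower bounds in Theorems~\ref{thm:main} and~\ref{thm:linear} use pairs of models with the same distribution of $X$. They therefore apply to the expected error of every method at every sample size. We do not claim that the remainder terms above are optimal.

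\section{Discussion}
\label{sec:discussion}

Invariant matching lets one intact child stand in for the test labels. We have shown that, given the training mechanisms and a causal order, this child need not be known in advance. The mechanisms can check one another, and the loss from having to do so has an exact value for binary classification, absolute loss, and linear Gaussian regression.

Some cases remain open. For square loss in general SCMs we have the risk only up to a factor of two. For partial orders our exact formula concerns linear Gaussian training models and a known distribution of $X$. For interventions that keep the graph, all our upper bounds apply, but the lower bounds with $j>0$ may need new edges. Finally, the training model and the order are assumed known. It would be valuable to find the minimax risk when only the Markov equivalence class of the training graph is available.

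\appendices

\section{Proofs of Lemma~\ref{lem:match} and Proposition~\ref{prop:mm}}

\subsection{Proof of Lemma~\ref{lem:match}}

Let $W$ be the vector of predictors $X_j$ with $j\ne c$ and $c\not\prec j$. By the factorization, under both distributions $p_c$ is the conditional distribution of $Z_c$ given all the other variables that do not come after $c$.

If $c=Y$, the distribution of $(W,Y)$ is determined by that of $W$ and by $p_Y$. If $c$ is a child, the conditional distribution of $X_c$ given $W=w$ is
\begin{equation*}
\int p_c(\cdot\,|\,w_{PA(c)\setminus Y},y)\,Q(dy\,|\,w),
\end{equation*}
and likewise under $Q'$. The two agree for almost every $w$, since $(W,X_c)$ has the same distribution under $Q$ and $Q'$. Assumption~\ref{ass:inj} gives $Q(\cdot\,|\,w)=Q'(\cdot\,|\,w)$ for almost every $w$. Hence the distributions of $(W,Y)$ agree, and appending $p_c$ completes the proof. \qed

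\subsection{Proof of Proposition~\ref{prop:mm}}

We show by induction that, whenever stage $t$ is reached, more than half of $c_t,\ldots,c_q$ are intact. This holds for $t=0$ because $s<(q+1)/2$.

Suppose that it holds at stage $t$. By Lemma~\ref{lem:match}, every intact voter votes for the true distribution of $(Y,X_{[t]})$. This distribution is selected, so $k_t$ is computed correctly. If~\eqref{eq:stop} fails, then $t<q$, because $k_q\le s$. Moreover, the number of intervened nodes among $c_{t+1},\ldots,c_q$ is at most
\begin{equation}
s-k_t<\frac{q-t}{2}.
\label{eq:step}
\end{equation}
There are $q-t$ of these voters, so the claim holds at stage $t+1$. \qed

\section{Proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:known}}
\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Part 1.} Let $Q\in\Qc_s$, let majority matching stop at $t$, and put $j=\lceil(q-t)/2\rceil$. Since $k_t$ and $s$ are integers, \eqref{eq:stop} gives $k_t\le s-j$. Hence $j\le s$ and $0\le q-2j\le t$. Appending the training mechanisms to the distribution of $(Y,X_{[t]})$ gives a member of $\Qc_{s-j}$. Therefore
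\begin{equation*}
b_t(Q)\le B_t(s-j)\le B_{q-2j}(s-j)\le\bar\Rc(s).
\end{equation*}
By Proposition~\ref{prop:mm}, the rule knows the distribution of $(Y,X_{[t]})$, so it can come arbitrarily close to $b_t(Q)$. For absolute loss the conditional median attains $b_t(Q)$.

\emph{Part 2.} Fix $0\le j\le s$ and $Q_0\in\Qc_{s-j}$, and put $t=q-2j$. We construct one vector $X$ together with two responses. Draw $X_{[t]}$ from $Q_0$, and let $G^{-1}$ be the conditional quantile function of the response given $X_{[t]}$ under $Q_0$. For an independent $\omega\sim\mathrm{Unif}(0,1)$, take the antithetic pair
\begin{equation*}
Y=G^{-1}(\omega),\qquad Y'=G^{-1}(1-\omega).
\end{equation*}
Generate the remaining predictors in order from their training mechanisms, with fresh randomness. Give the value $Y$ to the children $c_{t+1},\ldots,c_{t+j}$, and give $Y'$ in place of the response to $c_{t+j+1},\ldots,c_q$. Let $Q$ and $Q'$ be the distributions of $(X,Y)$ and $(X,Y')$. Both are admissible because the order is total.

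The marginal of $Q$ on $(Y,X_{[t]})$ is that of $Q_0$, so at most $s-j$ nodes up to $c_t$ are intervened. Consider a later node other than $c_{t+j+1},\ldots,c_q$. Given the earlier predictors, $Y$, and $Y'$, it follows its training mechanism, which does not involve $Y'$. It is therefore intact under $Q$. Thus $Q\in\Qc_s$. Exchanging the two groups of children shows that $Q'\in\Qc_s$.

Since $Q$ and $Q'$ have the same distribution of $X$, a rule uses the same predictor $g$ for both. The variables $Y$ and $Y'$ lie on opposite sides of the conditional median $M=G^{-1}(1/2)$, so
\begin{equation*}
|Y-g(X)|+|Y'-g(X)|\ge|Y-Y'|=|Y-M|+|Y'-M| .
\end{equation*}
The right side has expectation $2b_t(Q_0)$. Hence one of the two risks is at least $b_t(Q_0)$. Taking the supremum over $Q_0$ and $j$ gives $\Rc(s)\ge\bar\Rc(s)$.

For square loss, use the same construction with $Y$ and $Y'$ conditionally independent and identically distributed given $X_{[t]}$. For every number $a$,
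\begin{equation}
\tfrac12(Y-a)^2+\tfrac12(Y'-a)^2\ge\tfrac14(Y-Y')^2 .
\label{eq:twopoint}
\end{equation}
The right side has expectation $b_t(Q_0)/2$, whether or not this is finite.

\emph{Part 3.} Since $2s\ge q+1$, we can split $D$ into sets $D_1$ and $D_2$ of size at most $s$, with $Y\in D_1$. Put $Y'=1-Y$ in the binary case and $Y'=Y+a$ when $\Yc=\mathbb{R}$. Generate all variables from their training mechanisms, except that the children in $D_2$ receive $Y'$ in place of $Y$. In the distribution of $(X,Y)$ only nodes of $D_2$ are intervened. In the distribution of $(X,Y')$ only nodes of $D_1$ are intervened. Both distributions keep the graph, so they are admissible for every causal order.

In the binary case the two risks add up to at least $1$, and the constant prediction $1/2$ has risk $1/2$. In the real case one of the two risks is at least $|a|/2$ for absolute loss and $a^2/4$ for square loss, and $a$ is arbitrary. \qed

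\subsection{Proof of Proposition~\ref{prop:known}}

Given $Q\in\Qc_s$, restore the training mechanisms after $c_q$. The resulting distribution lies in $\Qc_s$, and its later predictors are independent of $Y$ given $X_{[q]}$. Its Bayes risk based on all of $X$ is thus $b_q(Q)$. So neither type of rule has worst-case risk below $B_q(s)$. A rule that knows $Q$ can come arbitrarily close to $b_q(Q)\le B_q(s)$.

Now suppose that a set $A$ with $|A|\le s\le q$ is known to contain the intervened nodes. Let $c_t$ be the last node of $D\setminus A$. By Lemma~\ref{lem:match}, the rule knows the distribution of $(Y,X_{[t]})$. Extend it by setting the later children, which all lie in $A$, to constants, and by using the training mechanisms for the other later nodes. This gives $\tilde Q\in\Qc_s$ with $b_t(Q)=b_q(\tilde Q)\le B_q(s)$. \qed

\section{Proofs of Theorems~\ref{thm:linear} and~\ref{thm:repair} and Corollary~\ref{cor:closed}}
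\label{app:linear}

For admissible $Q$ and $Q'$, let $F(Q,Q')$ be the set of nodes $j$ for which the distributions of $(Z_i)_{i\preceq j}$ differ. This set contains all successors of each of its elements. The two distributions agree on its complement, since the complement is closed under predecessors and each of its nodes can be given the same kernel in both factorizations. Call $C\subseteq D$ \emph{feasible} if $|D\setminus C|-|U(C)|/2\le s$. The following lemma does not use linearity.

\begin{lemma}
\label{lem:fork}
Let $Q,Q'\in\Qc_s$ have the same distribution of $X$, and put $F=F(Q,Q')$. Let $H$ and $H'$ be the sets of nodes of $D$ that are intact under $Q$ and $Q'$, and put $C=H\cap H'$. Then
\begin{enumerate}
\item $c\prec j$ for all $c\in C$ and $j\in F$;
\item $C=H\setminus F$, and $C$ is feasible.
\end{enumerate}
\end{lemma}

\begin{proof}
If $c\in C$ and $c\not\prec j$, then $c\not\prec i$ for all $i\preceq j$. Lemma~\ref{lem:match} then gives $j\notin F$, which proves the first claim. In particular, $C\cap F=\varnothing$ and $D\cap F\subseteq U(C)$.

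Whether $j$ is intact depends only on the distribution of $(Z_i)_{i\preceq j}$. Hence $H\setminus F=H'\setminus F$, and both equal $C$. Every node of $D\setminus C$ is intervened under at least one of $Q$ and $Q'$, and those outside $F$ are intervened under both. Counting gives
\begin{equation*}
2s\ge2|D\setminus C|-|D\cap F|\ge2|D\setminus C|-|U(C)| . \qedhere
\end{equation*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}

The empty set is feasible exactly when $2s\ge q+1$. In that case the shift construction in part 3 of Appendix~\ref{app:main} gives $\Rc(s)=\infty$, using linear Gaussian models. Assume from now on that $2s\le q$, so that all feasible sets are nonempty.

\emph{Upper bound.} Fix $Q\in\Qc_s$, with intact set $H\subseteq D$. For $c\in H$, the error $N_c=T_c-Y$ is $\Nc(0,1/J_c)$ and independent of the variables listed before $c$ in any linear extension of $\prec$. These errors are therefore independent, and
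\begin{equation}
\bar T_C-Y\sim\Nc(0,1/J(C))\qquad\text{for all nonempty }C\subseteq H .
\label{eq:average}
\end{equation}

Let $\mathcal{F}$ be the set of members of $\Qc_s$ whose distribution of $X$ is $Q^X$. Let $S$ be the set of nodes $j$ such that all members of $\mathcal{F}$ agree on the distribution of $(Z_i)_{i\preceq j}$. All members of $\mathcal{F}$ then agree on the distribution of $Z_S$. Thus $Q^X$ determines both $S$ and this distribution. We claim that $H\cap S$ is feasible.

For $Q'\in\mathcal{F}$, put $C(Q')=H\setminus F(Q,Q')$. By Lemma~\ref{lem:fork}, this set is feasible, and by definition $H\cap S=\bigcap_{Q'\in\mathcal{F}}C(Q')$. These sets are nested. Indeed, suppose that $c\in C(Q')\setminus C(Q'')$. Then $c\in F(Q,Q'')$, so all successors of $c$ lie in $F(Q,Q'')$. By Lemma~\ref{lem:fork}, every node of $F(Q,Q')$ is a successor of $c$. Hence $F(Q,Q')\subseteq F(Q,Q'')$ and $C(Q'')\subseteq C(Q')$. Since $D$ is finite, $H\cap S$ is one of the sets $C(Q')$, which proves the claim.

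In particular $H\cap S\ne\varnothing$. As $S$ is closed under predecessors, it contains $Y$, and $\bar T_{H\cap S}$ is a function of the predictors in $S$. Let the rule output the conditional mean of $Y$ given these predictors. By~\eqref{eq:average}, this mean is well defined and has risk at most $1/J(H\cap S)$.

\emph{Lower bound.} Fix a feasible set $C$, and put $U=U(C)$ and $E=D\setminus(C\cup U)$. Since $C\ne\varnothing$, we have $Y\notin U$. Feasibility says that $|E|+|U|/2\le s$. We can therefore split $U$ into $U_1$ and $U_2$ with $|E|+|U_i|\le s$ for $i=1,2$.

Let $\xi$ collect the training noise variables of all predictors outside $C$. If $Y\in C$, generate $Y$ by its training assignment and put $J'=J(C)$. In this case $T_Y$ is a function of $\xi$. If $Y\in E$, draw $Y\sim\Nc(0,v)$ independently and put $J'=J(C)+1/v$. For each child $c\in C$, let $T_c=Y+\varepsilon_{X,c}/\gamma_c$. In both cases the conditional distribution of $Y$ given $\xi$ and $(T_c)_{c\in C}$ is
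\begin{equation*}
\Nc(\mu,1/J'),\qquad \mu=\frac1{J'}\sum_{c\in C}J_cT_c .
\end{equation*}
Put $Y'=2\mu-Y$. Then $(Y,Y')$ is exchangeable given $\xi$ and $(T_c)_{c\in C}$. Generate the predictors that are not children of $Y$ by their training assignments, and generate the children by
\begin{equation*}
X_c=B_{c\cdot}X+
\begin{cases}
\gamma_cT_c, & c\in C,\\
\varepsilon_{X,c}, & c\in E,\\
\gamma_cY+\varepsilon_{X,c}, & c\in U_1,\\
\gamma_cY'+\varepsilon_{X,c}, & c\in U_2 .
\end{cases}
\end{equation*}
The variable $\mu$ is a linear function of the predictors in $C$ and the predictors that are parents of nodes in $C$. All of these precede every node of $U$. Hence $(X,Y)$ follows an admissible linear Gaussian SCM in which only nodes of $E\cup U_2$ are intervened. By exchangeability, $(X,Y')$ has the distribution given by the same construction with $U_1$ and $U_2$ interchanged. Both distributions lie in $\Qc_s$, and they share the distribution of $X$. By~\eqref{eq:twopoint}, every rule has risk at least
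\begin{equation*}
\tfrac14\E(Y-Y')^2=\E(Y-\mu)^2=1/J'
\end{equation*}
under one of them. Letting $v\to\infty$ if $Y\in E$ gives $\Rc(s)\ge1/J(C)$. \qed

\subsection{Proof of Corollary~\ref{cor:closed}}

Let the order be total. Deleting $s-j$ nodes from $\{c_0,\ldots,c_{q-2j}\}$ gives a set $C$ with $|D\setminus C|=s+j$ and $|U(C)|\ge2j$, which is feasible. Conversely, let $C$ be feasible with last element $c_t$, and put $j=\lceil(q-t)/2\rceil$. Since $|U(C)|=q-t$, the set $C$ omits at most $s-j$ of $c_0,\ldots,c_t$. Hence $j\le s$, and $C$ omits at most $s-j$ of $c_0,\ldots,c_{q-2j}$. This proves the first part.

In the second part, the condition $2s<q$ excludes $C=\varnothing$ and $C=\{Y\}$. Every other set contains a child, so $U(C)=\varnothing$, and feasibility means $|D\setminus C|\le s$. \qed

\subsection{Proof of Theorem~\ref{thm:repair}}

Use the ancestor order. Let $Q$ and $Q'$ be in the class, with the same distribution of $X$, and suppose that $F(Q,Q')$ has a minimal element $j$. The distributions of the strict ancestors of $j$ agree. If $j\notin D$, then $Z_j$ and its parents are all predictors, so the kernel of $j$ is determined by the distribution of $X$. This contradicts $j\in F(Q,Q')$. If $j\in D$, then by Lemma~\ref{lem:fork} every node of $C=H\cap H'$ is a strict ancestor of $j$. But $|C|\ge q+1-2s>h$, which is again a contradiction. Hence $F(Q,Q')$ is empty and $Q=Q'$. \qed

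\section{Proof of Proposition~\ref{prop:fixed}}

We use Huber's contamination argument~\cite{huber}. Put $\alpha=(s-1)/(8q)$, and let $\varphi_\pm$ be the densities of $\Nc(\pm\alpha,1)$. Their total variation distance is at most $\alpha$, so $(1-\alpha)\max(\varphi_+,\varphi_-)$ has integral at most $1$. Choose a density $\nu$ that dominates this function. Then there are densities $\chi_\pm$ with
\begin{equation*}
\nu=(1-\alpha)\varphi_++\alpha\chi_+=(1-\alpha)\varphi_-+\alpha\chi_- .
\end{equation*}

For each sign, define a random test model as follows. Set $Y=\pm\alpha$. Select each child independently with probability $\alpha$, and change its noise distribution so that $T_c$ has density $\chi_\pm$. After averaging over the selection, the readings of the children are i.i.d.\ with density $\nu$ for both signs. These readings and the noise variables of the other predictors determine $X$. We can therefore couple the two experiments so that $X$ is the same in both.

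By Markov's inequality, each experiment selects more than $s-1$ children with probability at most $1/8$. With probability at least $3/4$, both random models thus lie in $\Qc_s$. Since $(g(X)-\alpha)^2+(g(X)+\alpha)^2\ge2\alpha^2$,
\begin{equation*}
\sup_{Q\in\Qc_s}\E_Q(Y-g(X))^2\ge\frac34\alpha^2\ge\frac{(s-1)^2}{100\,q^2}.
\end{equation*}
\qed

\section{Proofs of Theorems~\ref{thm:class} and~\ref{thm:reg}}

Let $A$ be a set of at most $s$ nodes that contains the intervened ones. In this appendix, ``intact'' means outside $A$, and $k_t=|\{j\in A:j\preceq c_t\}|$. Let $L(g)$ denote the error that is to be bounded.

\begin{lemma}
\label{lem:votes}
Suppose that $2s\le q$ and that the following hold.
\begin{enumerate}
\item[(a)] If $c_u$ is intact, $g\in\Gc_u$, and $\min\{L_u(g),L(g)\}\le\rho+3\eta$, then $|L_u(g)-L(g)|\le\eta$.
\item[(b)] If $t$ satisfies~\eqref{eq:stop}, then some $g\in\Gc_t$ has $L(g)\le\rho$.
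\end{enumerate}
Then the output of Algorithm~\ref{alg:mm} satisfies $L(\hat g)\le\rho+4\eta$.
\end{lemma}

\begin{proof}
At stage $0$, more than half of the voters are intact. Suppose that this holds at stage $t$. A predictor returned at this stage is approved by an intact voter, so its error is at most $\rho+4\eta$ by (a).

Suppose that $t$ satisfies~\eqref{eq:stop}. By (b) and (a), an intact voter $c_u$ finds some $g$ with $L_u(g)\le\rho+\eta$. By (a), $L(g)\le\rho+2\eta$, and so $L_v(g)\le\rho+3\eta$ for every intact $c_v$ with $v\ge t$. Hence the algorithm returns at stage $t$.

If it does not return, then~\eqref{eq:stop} fails. Thus $t<q$, and by~\eqref{eq:step} more than half of the voters at stage $t+1$ are intact. The lemma follows by induction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:class}}

Take $L(g)=Q(g(X)\ne Y)$. Let $c_u$ be an intact child and $g\in\Gc_u$. Condition on $Y$ and the predictors before $c_u$. Then $\psi$ has mean $Y$ and is independent of $g(X^{(0)})$ and $g(X^{(1)})$. Moreover, $g(X^{(Y)})$ has the same conditional distribution as $g(X)$. Hence~\eqref{eq:voteclass} has expectation $L(g)$. If $Y$ is intact, the same conclusion holds for $u=0$, since $\psi=\E_Q[Y|X_{[0]}]$.

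Both $|\psi|$ and $|1-\psi|$ are at most $1/\tau$. A class of VC dimension at most $V$ has Rademacher average $O(\sqrt{V/m})$. Symmetrization, contraction, and the bounded differences inequality~\cite[Sec.~3]{bbl}, applied to each of the two terms of~\eqref{eq:voteclass}, give
\begin{equation*}
\sup_{g\in\Gc_u}|L_u(g)-L(g)|\le\eta
\end{equation*}
with probability at least $1-\delta/(q+1)$. A union bound over the intact voters gives (a).

If $t$ satisfies~\eqref{eq:stop}, put $j=\lceil(q-t)/2\rceil$. As in part 1 of Appendix~\ref{app:main}, the distribution of $(Y,X_{[t]})$ extends to a member of $\Qc_{s-j}$. Hence $\Gc_{q-2j}\subseteq\Gc_t$ contains a classifier with error at most $\bar\Rc_{\Gc}(s)+\eta=\rho$. This is (b), and Lemma~\ref{lem:votes} applies. \qed

\subsection{Proof of Theorem~\ref{thm:reg}}

Regard each variable as the vector of its $m$ sample values, with the inner product $\langle\cdot,\cdot\rangle$ that corresponds to $\|\cdot\|$. Take $L(g)=\|g-Y\|^2$, and put $N_u=T_{c_u}-Y$ and $\sigma_u^2=1/J_{c_u}$. If $c_u$ is intact, then $N_u\sim\Nc(0,\sigma_u^2I_m)$ is independent of $N_0,\ldots,N_{u-1}$.

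If $t$ satisfies~\eqref{eq:stop}, let $C_t=\{c_0,\ldots,c_t\}\setminus A$. Then $|D\setminus C_t|\le k_t+q-t$ and $|U(C_t)|\ge q-t$, so $C_t$ is feasible. By~\eqref{eq:average} and~\eqref{eq:graph}, the entries of $\bar T_{C_t}-Y$ are i.i.d.\ centered Gaussian with variance at most $\Rc(s)$. Also, $\Rc(s)\le\sigma^2$ because feasible sets are nonempty.

We use the bound $P(|\chi_k^2-k|>2\sqrt{kx}+2x)\le2e^{-x}$ from~\cite{laurent}. Apply it to $\|N_u\|^2$, to $L(\bar T_{C_t})$, and, conditionally on $N_0,\ldots,N_{u-1}$, to the projection of $N_u$ onto their span, which has dimension at most $q$. There are at most $3(q+1)$ events. With probability at least $1-\delta$, for all intact $c_u$ and all $t$ that satisfy~\eqref{eq:stop},
\begin{gather*}
\bigl|\|N_u\|^2-\sigma_u^2\bigr|\le\zeta\sigma_u^2,\qquad L(\bar T_{C_t})\le(1+\zeta)\Rc(s)=\rho,\\
|\langle N_u,z\rangle|\le\zeta\sigma_u\|z\|\quad\text{for all }z\in\mathrm{span}(N_0,\ldots,N_{u-1}).
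\end{gather*}
The second inequality is (b).

To check (a), let $c_u$ be intact and $g=g_w\in\Gc_u$. Put $z=\sum_{v<u}w_vN_v$ and $\Gamma=\|z\|^2+w_u^2\sigma_u^2$. Then
\begin{equation*}
L(g)=\|z+w_uN_u\|^2\ge(1-2\zeta)\Gamma\ge\Gamma/2 .
\end{equation*}
Since $g-T_{c_u}=z+(w_u-1)N_u$, the definition~\eqref{eq:votelin} gives
\begin{equation*}
L_u(g)-L(g)=-2\langle z,N_u\rangle+(1-2w_u)\bigl(\|N_u\|^2-\sigma_u^2\bigr).
\end{equation*}
Therefore
\begin{equation*}
|L_u(g)-L(g)|\le\zeta\bigl(2\sigma_u\|z\|+\sigma_u^2+2|w_u|\sigma_u^2\bigr)\le\zeta(3\sigma_u^2+\Gamma)\le\zeta\bigl(3\sigma^2+2L(g)\bigr).
\end{equation*}
We have $\rho+3\eta\le2\sigma^2+33\zeta\sigma^2\le3\sigma^2$. If either $L_u(g)$ or $L(g)$ is at most $3\sigma^2$, the last display gives $L(g)\le4\sigma^2$. It then gives $|L_u(g)-L(g)|\le11\zeta\sigma^2=\eta$, which is (a). By Lemma~\ref{lem:votes},
\begin{equation*}
L(\hat g)\le(1+\zeta)\Rc(s)+44\,\zeta\sigma^2\le\Rc(s)+45\,\zeta\sigma^2 .
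\end{equation*}
\qed

\end{document}
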